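\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\Regret}{\mathsf{Regret}}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{Sharp Exchange Rates between Differential Privacy and Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Abernethy, Jung, Lee, McMillan and Tewari proposed to derive regret bounds from differentially private algorithms. Their method also needs a regret bound for a fictitious algorithm that sees one step ahead, and privacy and accuracy do not supply one. We remove this requirement and determine what regret a private optimizer certifies, for arbitrary bounded losses. If empirical loss minimization can be solved under pure $\eps$-differential privacy with error $\alpha$, then the minimax regret is $O(\eps T+\alpha\log^2T)$. For $\alpha=C/\eps$ we obtain regret $O(\sqrt{CT}\log(2T/C))$, where the known reduction gives $C^{1/3}T^{2/3}$. This is optimal, logarithm included. Under concentrated privacy the optimal rate is $(CT)^{2/3}$, and approximate privacy adds a term of exact order $CT/\log(1/\delta)$ to the pure rate. For symmetric loss classes, pure privacy also yields a first-order bound up to a factor $T^{o(1)}$. This fails without symmetry or without purity. The main tool is a chaining algorithm that needs only one-sided, randomized approximations of the action set.
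\end{abstract}

\section{Introduction}

Differential privacy (DP) and online learning both call for algorithms that fit the data while reacting little to any single observation. Abernethy et al.~\cite{lens} turned this resemblance into a method. Their key lemma concerns an online algorithm $\cA$ whose distribution moves by at most $\eps\le1$ in max-divergence when a new loss arrives. It states that
\begin{equation}\label{eq:lens}
\EE[\Regret(\cA)_T]\le 2\eps L_T^*+3\,\EE[\Regret(\cA^+)_T],
\end{equation}
where $L_T^*$ is the loss of the best action and $\cA^+$ runs $\cA$ one step ahead. Their hope was that advances in private optimization would then carry over to online learning.

The last term of \eqref{eq:lens} stands in the way. A theorem on private optimization bounds the error of one output on one dataset, whereas the regret of $\cA^+$ involves $T$ different outputs. The be-the-leader lemma bridges the gap for perturbed and regularized leaders. In general, however, a private and accurate optimizer can have linear regret when run online (Section~\ref{sec:key}). In this paper we ask what the \emph{existence} of such an optimizer implies. We show that, for a different online algorithm, the offline error can take the place of the regret of $\cA^+$, and we find the best possible bounds of this kind.

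Earlier implications from privacy to online learning concern supervised learning. For binary classes, pure~\cite{fx} and approximate~\cite{almm} private learnability bound the Littlestone dimension, and there are extensions to multiclass and real-valued prediction~\cite{jkt,qas}. The work closest to ours is that of Gonen, Hazan and Moran~\cite{ghm}. They sample experts from a pure private learner run on a dummy input, and observe that multiplicative weights over these experts has regret of order $T^{2/3}$. For realizable binary classification they then use boosting to obtain logarithmic regret. To our knowledge, $T^{2/3}$ is the best rate previously available from such a reduction for general losses. Stable offline algorithms are also known to give first-order bounds when the losses arrive in random order~\cite{sy}. Our losses are adversarial.

Our main contributions are the following.
\begin{itemize}
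\item A \emph{black-box replacement for \eqref{eq:lens}} (Theorem~\ref{thm:key}): any pure $\eps$-DP optimizer with error $\alpha$ implies regret $O(\eps T+\alpha\log^2T)$. No convexity or other structure is assumed.
\item A \emph{chaining algorithm for one-sided entropy} (Theorem~\ref{thm:chain}). It also applies to ordinary discretization arguments that have nothing to do with privacy.
\item The \emph{optimal exchange rates for pure, approximate and concentrated privacy} (Theorem~\ref{thm:rates}). For general losses, all three are tight up to absolute constants.
\item A \emph{black-box first-order bound} for symmetric classes under pure privacy (Theorem~\ref{thm:first}), and lower bounds showing that both conditions are needed (Theorem~\ref{thm:nofirst}).
\end{itemize}

As in \cite{lens}, privacy is a tool here, and the online learner is not required to be private. Our results are information-theoretic. If one-way functions exist, no general reduction from private to online learning is computationally efficient, even under pure privacy~\cite{bun}.

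\section{Preliminaries}

We write $\Delta(\cX)$ for the distributions on $\cX$, $[m]$ for $\{1,\dots,m\}$, and $a_+$ for $\max(a,0)$. Logarithms are natural unless a base is shown. A kernel is a map $Q:\cX\to\Delta(\cX)$, and $pQ=\sum_xp(x)Q(x)$. We use the minimax theorem in the following form~\cite{fan}: $\min\sup=\sup\min$ for a function that is affine in each argument and continuous in the minimized one, which ranges over a compact convex set. Proofs that are only sketched in the text are given in full in the appendix.

\subsection{Online learning}

A \emph{problem} consists of a finite action set $\cX$ and an arbitrary nonempty set of losses $\cY\subseteq[0,1]^\cX$. No bound depends on $|\cX|$, so compact action sets with Lipschitz losses are covered by rounding to a fine net. For $p\in\Delta(\cX)$ let $\ell(p)=\sum_xp(x)\ell(x)$.

An oblivious adversary fixes $\ell_1,\dots,\ell_T\in\cY$, where $T\ge2$. In round $t$ the learner draws an action $x_t$ and then observes $\ell_t$. Let $L_t=\sum_{s\le t}\ell_s$ and $L_T^*=\min_xL_T(x)$. The regret is $\Regret_T=\sum_t\ell_t(x_t)-L_T^*$, and $R_T$ denotes the minimax expected regret. A bound is \emph{zero-order} if it scales with $T$ and \emph{first-order} if it scales with $L_T^*$.

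A problem is \emph{symmetric} if $1-\ell\in\cY$ for every $\ell\in\cY$. Examples are the experts problem, binary classification, and (after rescaling) linear losses drawn from the unit ball of a norm. Pricing and bidding problems are typically not symmetric.

\subsection{Private optimization and its cost}

A \emph{mechanism} $\cM$ maps each dataset $S=(\ell_1,\dots,\ell_m)\in\cY^m$ to a distribution $\cM(S)\in\Delta(\cX)$. Let $L_S=\sum_i\ell_i$. The mechanism has \emph{error $\alpha$ up to size $n$} if
\[
L_S(\cM(S))\le\min_{x\in\cX}L_S(x)+\alpha\qquad\text{whenever }|S|\le n.
\]
It is thus proper: it competes with every action that it may output.

Two datasets of the same size are neighbors if they differ in one entry. We call $\cM$ \emph{private at level $\eps$} in the $\delta$-\emph{approximate} sense if $\cM(S)(B)\le e^\eps\cM(S')(B)+\delta$ for all neighbors $S,S'$ and all $B\subseteq\cX$. The case $\delta=0$ is \emph{pure} privacy. It is private at level $\eps$ in the \emph{concentrated} sense if the R\'enyi divergence of every order $a>1$ between $\cM(S)$ and $\cM(S')$ is at most $a\eps^2/2$. This is $(\eps^2/2)$-zCDP~\cite{bs}. We use three standard facts~\cite{dr,bs}.
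\begin{enumerate}
\item[(F1)] On neighbors, the total variation distance between $\cM(S)$ and $\cM(S')$ is at most $\eps$ in the pure and concentrated cases, and at most $\eps+\delta$ in the approximate case.
\item[(F2)] For any two datasets of size $m$, we have $\cM(S)(B)\le e^{\eps m}\cM(S')(B)+me^{\eps m}\delta$ in the pure and approximate cases, and $\KL(\cM(S)\|\cM(S'))\le(\eps m)^2/2$ in the concentrated case.
\item[(F3)] Pure privacy implies concentrated privacy at the same level. Squares of concentrated levels add under adaptive composition. Adding $\mathcal N(0,\sigma^2I)$ to a statistic of $\ell_2$-sensitivity $\Delta$ has concentrated level $\Delta/\sigma$.
\end{enumerate}

\begin{definition}[Privacy cost]
Let $C\ge1$. A problem has pure (resp.\ $\delta$-approximate, concentrated) cost $C$ up to size $n$ if, for every $\eps\in(0,1]$, some mechanism is private at level $\eps$ in that sense and has error $C/\eps$ up to size $n$.
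\end{definition}

For example, the exponential mechanism~\cite{mt} gives every problem with $N\ge2$ actions pure cost $2\log N$.

\section{Zero-order bounds}\label{sec:zero}

We first state the key theorem. We prove it in two steps, passing from privacy to an entropy bound and from the entropy bound to an algorithm. We then show that the resulting rates are optimal.

\subsection{Key theorem}\label{sec:key}

\begin{theorem}[Private optimization implies low regret]\label{thm:key}
Suppose some mechanism is pure private at level $\eps$ and has error $\alpha\ge1$ up to size $T$. Then
\[
R_T\le4\eps T+6\alpha+7\sqrt{\eps\alpha T}\log_2T=O(\eps T+\alpha\log^2T).
\]
If the problem is symmetric, then $R_T\le4\eps T+6\alpha+13\sqrt{\eps\alpha T}=O(\eps T+\alpha)$.
\end{theorem}

\begin{remark}
The learner cannot simply play $\cM(\ell_1,\dots,\ell_{t-1})$. Take two experts and an integer $N=1/\eps$. Let $w_t$ be the triangular wave with $w_0=0$, slopes $\pm1$ and range $[-N,N]$. In round $t+1$, charge a unit loss to expert 1 if $w_t>0$ and to expert 2 if $w_t<0$. On this fixed sequence, $z_t=L_t(1)-L_t(2)$ satisfies $|z_t|\le2N$. Let $\cM$ tilt a prior by $e^{-\eps L_S}$, where the prior for datasets of size $m$ gives expert 1 log-odds $\eps(z_m+w_m)$. This mechanism is private and one-step stable at level $O(\eps)$, and it has error $O(1/\eps)$. On our sequence it plays expert 1 with log-odds $\eps w_t$, so it favors the expert that is about to be charged. Its regret is $\Omega(T)$ for $T\ge4N$.
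\end{remark}

\subsection{From privacy to one-sided entropy}

\begin{definition}[One-sided entropy]
An $(r,H)$-cover is a distribution $\mu\in\Delta(\cX)$ together with a kernel $Q$ such that
\[
\KL(Q(x)\|\mu)\le H\quad\text{and}\quad\ell(Q(x))\le\ell(x)+r\qquad\text{for all }x\in\cX,\ \ell\in\cY.
\]
The one-sided entropy $H(r)$ is the least $H$ for which an $(r,H)$-cover exists.
\end{definition}

The minimum exists by compactness and lower semicontinuity. The function $H$ is finite and non-increasing, and $H(1)=0$. In a symmetric problem every cover is two-sided: $|\ell(Q(x))-\ell(x)|\le r$.

This quantity is an analogue, for general losses, of the representation dimension of Beimel, Nissim and Stemmer~\cite{bns}. The next lemma combines their dummy-input argument with the fact that stability implies generalization~\cite{be}.

\begin{lemma}\label{lem:entropy}
Suppose $\cM$ is private at level $\eps$ and has error $\alpha$ up to size $m$. Then:
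\begin{enumerate}
\item in the pure case, $H(\alpha/m+\eps)\le\eps m$;
\item in the concentrated case, $H(\alpha/m+\eps)\le(\eps m)^2/2$;
\item in the approximate case, $H(\alpha/m+\eps+\delta+me^{\eps m}\delta)\le\eps m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $r$ and $H$ be the claimed radius and entropy bound. Put $\theta=me^{\eps m}\delta$, with $\delta=0$ in the first two cases. Fix any $S_0\in\cY^m$, and let $\mu=\cM(S_0)$ and $\mathcal K=\{q:\KL(q\|\mu)\le H\}$. The set $\mathcal K$ is compact and convex. By (F2), for each $S\in\cY^m$ there is a $q_S\in\mathcal K$ within total variation $\theta$ of $\cM(S)$. In the first two cases take $q_S=\cM(S)$. In the third, $\cM(S)$ has mass at most $\theta$ above $e^{\eps m}\mu$, and we move this mass so that $q_S\le e^{\eps m}\mu$.

Fix an action $x$ and a finitely supported distribution $P$ on $\cY$. Draw $S\sim P^m$ and, independently, $\ell\sim P$. Replacing the $i$th entry of $S$ by $\ell$ and using (F1) gives $\EE\,\ell(\cM(S))\le\EE\,\ell_i(\cM(S))+\eps+\delta$. Averaging over $i$, we find that $q=\EE q_S\in\mathcal K$ satisfies
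\[
\EE\,\ell(q)\le\tfrac1m\EE L_S(\cM(S))+\eps+\delta+\theta\le\EE\,\ell(x)+r.
\]
By the minimax theorem, a single $q\in\mathcal K$ satisfies this for every $P$. Take it as $Q(x)$.
\end{proof}

\subsection{From one-sided entropy to regret}

Exponential weights on a single cover has regret $O(rT+\sqrt{H(r)T})$. With $H(r)\approx C/r$, this is the $T^{2/3}$ rate noted in~\cite{ghm}. To improve on it we use all scales at once.

Let $r_k=2^{-k}$, and let $(\mu_k,Q_k)$ be an $(r_k,H_k)$-cover for $k=0,\dots,K$, with $Q_0(x)=\mu_0$ for every $x$. Define the successive coarsenings of $p\in\Delta(\cX)$ by
\[
p^{(K)}=p,\qquad p^{(k-1)}=p^{(k)}Q_{k-1}.
\]
Algorithm~\ref{alg:chain} regularizes the entropy of every coarsening. It then plays a mixture of the coarsenings, with weights chosen to cancel a variance term in the analysis.

\begin{algorithm}[t]
\caption{Follow the regularized leader with random coarsening}\label{alg:chain}
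\begin{algorithmic}[1]
\STATE \textbf{Input:} Covers $(\mu_k,Q_k)_{k=0}^K$ and rates $0=\eta_0<\eta_1\le\dots\le\eta_K\le\eta_{K+1}=1$
\STATE Let $F(p)=\sum_{k=1}^K\eta_k^{-1}\KL(p^{(k)}\|\mu_k)$
\FOR{$t=1$ to $T$}
\STATE \textbf{Leader:} $p_t=\argmin_p\ L_{t-1}(p)+F(p)$
\STATE \textbf{Coarsening:} Draw $x_t$ from $\bar p_t=\sum_{k=0}^K(\eta_{k+1}-\eta_k)\,p_t^{(k)}$
\STATE \textbf{Update:} Observe $\ell_t$ and set $L_t=L_{t-1}+\ell_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[One-sided chaining]\label{thm:chain}
For every problem and every integer $K\ge0$,
\[
R_T\le r_KT+4\sum_{k=1}^K\sqrt{r_kH(r_k)T}.
\]
For symmetric problems, $R_T\le r_KT+3\sum_{k=1}^Kr_k\sqrt{H(r_k)T}$.
\end{theorem}

\begin{proof}
The case $K=0$ is trivial. Let $K\ge1$ and $H_k=H(r_k)+\zeta$, where $\zeta>0$ tends to zero at the end. For now the rates $\eta_1,\dots,\eta_K$ are arbitrary positive numbers.

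We work on the simplex of distributions supported within the support of $\mu_K$. For $k<K$, the distribution $p^{(k)}$ is a mixture of the $Q_k(x)$, so $\KL(p^{(k)}\|\mu_k)\le H_k$. Thus $G_t=L_{t-1}+F$ is finite and convex on this simplex. Its minimizer $p_t$ lies in the relative interior, because the $K$th term of $F$ has slope $-\infty$ when we move inward from the boundary. The derivative of $G_t$ along the simplex therefore vanishes at $p_t$, and
\begin{equation}\label{eq:bregman}
G_t(p)-G_t(p_t)=\sum_{k=1}^K\eta_k^{-1}\KL\big(p^{(k)}\|p_t^{(k)}\big).
\end{equation}

Define $g_{t,k}(x)=\ell_t(Q_{k-1}(x))-\ell_t(x)\in[-1,2r_k]$. Then
\[
\langle p^{(k)},g_{t,k}\rangle=\ell_t(p^{(k-1)})-\ell_t(p^{(k)}),
\qquad\text{so}\qquad
\ell_t(p)=\ell_t(\mu_0)-\sum_{k=1}^K\langle p^{(k)},g_{t,k}\rangle.
\]
We add $\ell_t(p)$ to \eqref{eq:bregman} and optimize over each $p^{(k)}$ separately. The variational formula for relative entropy gives
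\[
\min G_{t+1}-\min G_t\ge\ell_t(p_t)-\sum_{k=1}^K\psi_{t,k},\qquad
\psi_{t,k}=\frac1{\eta_k}\log\big\langle p_t^{(k)},e^{\eta_kg_{t,k}}\big\rangle-\big\langle p_t^{(k)},g_{t,k}\big\rangle.
\]
Sum over $t$, use $\min G_1\ge0$, and evaluate $G_{T+1}$ at $Q_K(x^*)$ for a best action $x^*$. This yields
\begin{equation}\label{eq:ftrl}
\sum_{t=1}^T\Big(\ell_t(p_t)-\sum_{k=1}^K\psi_{t,k}\Big)\le L_T^*+r_KT+\sum_{k=1}^K\frac{H_k}{\eta_k}.
\end{equation}

\textbf{General problems.} Take $\eta_k=\sqrt{H_k/(4r_kT)}$, which increases with $k$. If $\eta_K>1$, then $r_KT\le\sqrt{r_KH_KT}$, and the claim for $K$ follows from the claim for $K-1$. We may therefore assume $\eta_K\le1$. We use $e^z\le1+z+z^2$ for $z\le1$, and $g^2\le|g|\le4r_k-g$ for $g\in[-1,2r_k]$. These give
\[
\psi_{t,k}\le\eta_k\langle p_t^{(k)},g_{t,k}^2\rangle\le4\eta_kr_k+\eta_k\big(\ell_t(p_t^{(k)})-\ell_t(p_t^{(k-1)})\big).
\]
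Summation by parts shows that
\[
\ell_t(p_t)-\sum_{k=1}^K\eta_k\big(\ell_t(p_t^{(k)})-\ell_t(p_t^{(k-1)})\big)=\ell_t(\bar p_t).
\]
By \eqref{eq:ftrl}, Algorithm~\ref{alg:chain} has expected regret at most $r_KT+\sum_k(H_k/\eta_k+4\eta_kr_kT)$. This is the first claim.

\textbf{Symmetric problems.} Now $|g_{t,k}|\le2r_k$, so Hoeffding's lemma gives $\psi_{t,k}\le2\eta_kr_k^2$. Play $p_t$ itself, and take $\eta_k=\sqrt{H_k/(2r_k^2T)}$ in \eqref{eq:ftrl}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:key}]
Let $\rho=\max(2\eps,3\alpha/T)$. If $\rho\ge1$, the trivial bound $R_T\le T$ suffices. Otherwise, for $r\in[\rho,1]$ take $m=\lceil2\alpha/r\rceil\le3\alpha/r\le T$. Then $\alpha/m+\eps\le r$, so Lemma~\ref{lem:entropy} gives $H(r)\le3\eps\alpha/r$. Apply Theorem~\ref{thm:chain} with $K=\lfloor\log_2(1/\rho)\rfloor\le\log_2T$. The first term is at most $2\rho T\le4\eps T+6\alpha$. The second is at most $4K\sqrt{3\eps\alpha T}$ in general. In the symmetric case it is at most $3\sqrt{3\eps\alpha T}\sum_{k\ge1}2^{-k/2}\le13\sqrt{\eps\alpha T}$.
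\end{proof}

Algorithmic chaining was developed in~\cite{gg,cggg}, and multilevel entropic regularizers were used for statistical learning in~\cite{aa}. Han et al.~\cite{han} discovered that a one-sided approximation reduces variance enough for chaining to work. They obtained $O(\sqrt T\log T)$ regret against Lipschitz bidding policies, using a tree of experts built for that problem. Theorem~\ref{thm:chain} extends this phenomenon to the randomized covers that privacy provides, where no such tree is given.

The theorem also applies without privacy. Suppose that, for each $r$, some set of $\exp(O(r^{-a}))$ actions contains an $r$-optimal action for every distribution on $\cY$. The minimax step of Lemma~\ref{lem:entropy} gives $H(r)=O(r^{-a})$. Exponential weights on such a set has regret $O(T^{(a+1)/(a+2)})$. Theorem~\ref{thm:chain} improves this to $O(\sqrt T)$ for $a<1$, to $O(\sqrt T\log T)$ for $a=1$, and to $O(T^{a/(a+1)})$ for $a>1$.

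\subsection{Optimal exchange rates}

\begin{theorem}[Exchange rates]\label{thm:rates}
There is an absolute constant $c_0$ such that the following holds whenever $c_0\log^2T\le C\le T$ and $0<\delta\le T^{-4}$. Consider the supremum of $R_T$ over problems with cost $C$ up to size $T$. Up to absolute constant factors, it equals the minimum of $T$ and the entry below.
\begin{center}
\upshape
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lll}
\toprule
Privacy & All problems & Symmetric problems\\
\midrule
Pure & $\sqrt{CT}\log(2T/C)$ & $\sqrt{CT}$\\
$\delta$-approximate & $\sqrt{CT}\log(2T/C)+CT/\log(1/\delta)$ & $\sqrt{CT}+CT/\log(1/\delta)$\\
Concentrated & $(CT)^{2/3}$ & between $C\sqrt T$ and $C\sqrt T\log T$\\
\bottomrule
\end{tabular}
\end{center}
The upper bounds hold for all $1\le C\le T$.
\end{theorem}

\begin{proof}[Proof Sketch]
The upper bounds follow from Lemma~\ref{lem:entropy} and Theorem~\ref{thm:chain}. In the hard problems, an action is a path in a binary tree. Extending the path past the adversary's current node saves about $r$ per round, but risks a penalty of constant size. An online learner faces this gamble at every node. A private mechanism can cut the path where its data become sparse, which costs only $r$ per affected data point. To obtain the logarithm, we run logarithmically many trees on a common clock. Their regrets add up, while their privacy costs do not. Appendix~\ref{app:zero} has the details.
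\end{proof}

In particular, the factor $\log^2T$ in the bound $O(\eps T+\alpha\log^2T)$ cannot be reduced. The theorem also shows that the choice of privacy notion affects the exponent of $T$. Guarantees of the kind that Gaussian noise provides certify regret $T^{2/3}$ in general, and nothing better.

\section{First-order bounds}\label{sec:first}

The bound \eqref{eq:lens} has $\eps L_T^*$ where Theorem~\ref{thm:key} has $\eps T$, and first-order bounds were the main aim of~\cite{lens}. In five of the six settings of Theorem~\ref{thm:rates}, private optimization does not imply them.

\begin{theorem}[No first-order bound in general]\label{thm:nofirst}
Under the conditions of Theorem~\ref{thm:rates}, there are problems with cost $C$ up to size $T^2$ on which every learner has the following expected regret on some sequence with $L_T^*=0$:
\begin{enumerate}
\item $\Omega(\sqrt{CT})$ under pure privacy, and hence also under the other two notions;
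\item $\Omega(\min\{T,C\sqrt T\})$ for a symmetric problem under concentrated privacy;
\item $\Omega(\min\{T,CT/\log(1/\delta)\})$ for a symmetric problem under $\delta$-approximate privacy.
\end{enumerate}
\end{theorem}

In the remaining setting it does.

\begin{theorem}[Black-box first-order bound]\label{thm:first}
Let $T\ge16$, and suppose a symmetric problem has pure cost $C$ up to size $T^2$. There is a number $W\le C\exp(O(\sqrt{\log T\log\log T}))$ such that, for every $\lambda\in(0,1/2]$, some learner satisfies
\[
\EE[\Regret_T]\le4\lambda L_T^*+4W/\lambda
\]
on every sequence. Tuning $\lambda$ to $L_T^*$ gives regret $T^{o(1)}(\sqrt{CL_T^*}+C)$.
\end{theorem}

\begin{proof}[Proof Sketch]
Coarsening an action with small loss can create rare large losses, whose variance is not controlled by $L_T^*$. We therefore switch the coarse approximation off in rounds where it is small. Online mistake bounds show that the pattern of these rounds has a short description, so it can be learned. Each scale costs a factor $O(\log^2T)$, and we use about $\sqrt{\log T/\log\log T}$ widely spaced scales. Appendix~\ref{app:first} has the details.
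\end{proof}

We do not know whether the factor $T^{o(1)}$ can be made polylogarithmic, or whether the logarithm in the last entry of Theorem~\ref{thm:rates} is needed. We also leave open the corresponding questions for improper mechanisms and for partial information.

\appendix

\section{Proofs for Section~\ref{sec:zero}}\label{app:zero}

This section proves Theorem~\ref{thm:rates}.

\subsection{Upper bounds}

\begin{lemma}\label{lem:cost}
Suppose a problem has cost $C$ up to size $n$, and let $3\sqrt{C/n}\le r\le1$. Then $H(r)\le3C/r$ in the pure case and $H(r)\le3C^2/r^2$ in the concentrated case. In the approximate case, $H(r)\le3C/r$ provided that $\delta\le n^{-4}$ and $r\ge6C/\log(1/\delta)$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:entropy} with $\eps=r/4$, $\alpha=4C/r$ and $m=\lceil8C/r^2\rceil\le9C/r^2\le n$. Then $\alpha/m+\eps\le3r/4$ and $\eps m\le9C/(4r)$, which proves the first two claims. In the approximate case $e^{\eps m}\le\delta^{-1/2}$, so $\delta+me^{\eps m}\delta\le2/n$. This is at most $r/4$, since $1/n\le r^2/9$.
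\end{proof}

We apply Theorem~\ref{thm:chain} and Lemma~\ref{lem:cost} with $n=T$ and $K=\lfloor\log_2(1/\rho)\rfloor$, for a value of $\rho$ chosen below. Whenever $\rho\ge1$ we use $R_T\le T\le\rho T$ instead.

In the pure case take $\rho=3\sqrt{C/T}$. In the approximate case take the maximum of this and $6C/\log(1/\delta)$. In both cases $R_T=O(\rho T+K\sqrt{CT})$ in general and $R_T=O(\rho T+\sqrt{CT})$ for symmetric problems, with $K=O(\log(2T/C))$.

In the concentrated case the general bound is $O(\rho T+C\sqrt{T/\rho})$, and we take $\rho=3(C^2/T)^{1/3}$. The symmetric bound is $O(\rho T+KC\sqrt T)$, and we take $\rho=3C/\sqrt T$. Both choices are at least $3\sqrt{C/T}$. This proves all six upper bounds.

\subsection{Two families of hard problems}

For binary strings, $v\preceq u$ means that $v$ is a prefix of $u$, and $v\prec u$ that it is a strict prefix. We write $vb$ for $v$ followed by the bit $b$.

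\paragraph{The tree problem.}
The parameters are $r_1,\dots,r_K>0$ with $\sum_kr_k\le1$, and positive integers $n_1,\dots,n_K$ that divide $n=n_K$. Put $d_k(s)=\lfloor sn_k/n\rfloor$. An action is a tuple $u=(u^1,\dots,u^K)$ of binary strings with $|u^k|\le n_k$. A \emph{state with clock} $s\in\{0,\dots,n-1\}$ is a tuple $v$ with $|v^k|=d_k(s)$. We say that $u$ \emph{follows $v$ to level $k$} if $v^j\prec u^j$ for all $j\le k$. The losses are the zero function and, for each state $v$, level $k$ and bit $b$,
\[
\ell_v(u)=\frac12\sum_{j=1}^Kr_j\one[u\text{ does not follow }v\text{ to level }j],\qquad
\ell_{v,k,b}(u)=\ell_v(u)+\frac12\one[v^kb\preceq u^k].
\]
We call the last term a \emph{penalty}. If a function has several such descriptions, the mechanisms below use a fixed one.

\begin{lemma}\label{lem:treeregret}
If $n_k\le r_kT$ for every $k$, the tree problem has $R_T\ge\frac1{13}\sum_k\sqrt{r_kn_kT}$.
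\end{lemma}

\begin{proof}
The adversary spends $\lfloor T/n\rfloor$ rounds at each clock value and then plays zero losses. In state $v$ it plays $\ell_{v,k,b}$ with probability $r_k/2$ for each $(k,b)$, and $\ell_v$ otherwise. These choices are independent across rounds. The string $v^k$ is constant on each of $n_k$ blocks, and each block has at least $T/(2n_k)$ rounds. At the end of a block, the adversary appends to $v^k$ a bit that was penalized least often at level $k$ during that block.

In each of these rounds, every action has conditional expected loss at least $r_k/4$ at level $k$. Indeed, it either pays $r_k/2$ for not following, or it pays a penalty of $1/2$ with probability $r_k/2$. A block thus costs the learner at least $\nu/4$ at level $k$, where $\nu\ge r_kT/(2n_k)\ge1/2$ is the expected number of level-$k$ penalties in the block.

The tuple of final strings follows every state to level $K$. Its expected level-$k$ loss in a block is $(\nu-\EE|V|)/4$, where $V$ is the difference between the penalty counts of the two bits. We have $\EE V^2=\nu$ and $\EE V^4\le\nu+3\nu^2\le5\nu^2$. H\"older's inequality gives $\EE|V|\ge(\EE V^2)^{3/2}/(\EE V^4)^{1/2}\ge\sqrt{\nu/5}$. The expected regret is therefore at least $\frac14\sum_kn_k\sqrt{r_kT/(10n_k)}$.
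\end{proof}

\paragraph{The path problem.}
The parameter is $r\le1/2$. Actions are binary strings $u$ of length at most $T$. For each string $v$ with $|v|<T$ and each bit $b$, the class contains $\ell(u)=r\one[vb\not\preceq u]$ and $1-\ell$. The problem is symmetric. Let the adversary draw $z\in\{0,1\}^T$ uniformly and play $r\one[z_1\cdots z_t\not\preceq u]$ in round $t$. Then
\begin{equation}\label{eq:path}
L_T^*=0\quad\text{and}\quad\EE[\Regret_T]\ge rT/2\quad\text{for every learner}.
\end{equation}

All our mechanisms for these problems are exponential mechanisms with data-dependent base weights $\omega\ge0$. They output $P(u)=\omega(u)e^{-\eps L_S(u)}/Z$, where $Z$ is the normalizing constant. For every action $\tilde u$,
\begin{equation}\label{eq:gibbs}
L_S(P)\le L_S(\tilde u)+\frac1\eps\log\frac{\sum_u\omega(u)}{\omega(\tilde u)}.
\end{equation}
This follows from $Z\ge\omega(\tilde u)e^{-\eps L_S(\tilde u)}$ and
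\[
-\log Z=\eps L_S(P)+\sum_uP(u)\log\frac{P(u)}{\omega(u)}\ge\eps L_S(P)-\log\sum_u\omega(u).
\]

\subsection{A pure mechanism for many scales}

\begin{lemma}\label{lem:pure}
Let $r_k=2^{-k}$ and $n_k=D2^k$, where $D$ is a positive integer and $n=D2^K\le T$. The tree problem has pure cost $6(D+2K^2+4K\log(T+1))$ up to size $T^2$.
\end{lemma}

\begin{proof}
Let $S$ have $m\le T^2$ entries. A nonzero entry $i$ has a state $v_i$ and a clock $s_i$. It \emph{witnesses} the $a$th bit of $u^k$ if $v_i^k$ and $u^k$ have a common prefix of length $a$. Zero entries witness nothing. For $I\subseteq[m]$, let $U_I(u)$ be the total number of bits of $u^1,\dots,u^K$ that no entry in $I$ witnesses. In the spirit of Lipschitz extensions~\cite{knrs}, define
\[
\Lambda_S(u)=\max_{I\subseteq[m]}\big\{U_I(u)-2\eps(m-|I|)\big\},\qquad\omega(u)=e^{-\Lambda_S(u)}.
\]

\textbf{Privacy.} Replacing entry $i$ changes $\Lambda_S(u)$ by at most $2\eps$, as one sees by deleting $i$ from a maximizing set. It changes $\eps L_S(u)$ by at most $\eps$. After normalization, the mechanism is pure private at level $6\eps$.

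\textbf{Total weight.} We have $\omega(u)\le2^{-U_{[m]}(u)}$. Each $u^k$ consists of a witnessed prefix, for which there are at most $mn+1$ choices, followed by $a\in\{0,\dots,n\}$ unwitnessed bits, for which there are at most $2^a$ choices. Hence $\sum_u\omega(u)\le((mn+1)(n+1))^K\le(T+1)^{4K}$.

\textbf{A truncation with small loss.} Let $u$ minimize $L_S$. Let $k_i$ be the largest level to which $u$ follows $v_i$, with $k_i=0$ if there is none or if the entry is zero. For $s\in\{0,\dots,n\}$ and $k\le K+1$, put
\[
N_k(s)=|\{i:k_i\ge k,\ s_i>s\}|,\qquad a_k=\min_s\big\{s+\eps2^{K-k}N_k(s)\big\},
\]
and let $s_k^*$ attain the minimum. Then $a_1\le n$ and $a_{K+1}=0$. Since $N_{k+1}\le N_k$, evaluating the objective for $k+1$ at $s_k^*$ gives $a_{k+1}\le a_k-\eps2^{K-k-1}N_k(s_k^*)$. Summing over $k$, we get
\begin{equation}\label{eq:telescope}
\sum_{k=1}^K2^{-k}N_k(s_k^*)\le2D/\eps.
\end{equation}
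Set $\theta_k=\max_{k\le j\le K}s_j^*$ and $\theta_{K+1}=0$. Let $\tilde u^k$ be the prefix of $u^k$ of length $\min(|u^k|,d_k(\theta_k)+1)$. If $k_i\ge k$ and $s_i\le\theta_k$, then $\tilde u$ still follows $v_i$ to level $k$, because $\theta_j\ge\theta_k$ for $j\le k$. Truncation creates no penalties. By \eqref{eq:telescope},
\[
L_S(\tilde u)-L_S(u)\le\frac12\sum_k2^{-k}N_k(\theta_k)\le D/\eps.
\]

\textbf{The truncation has large weight.} Fix $I\subseteq[m]$, and let
\[
\sigma_k=\max\big(\{\theta_{k+1}\}\cup\{s_i:i\in I,\ k_i\ge k,\ s_i\le\theta_k\}\big).
\]
Apart from at most one final bit, the positions of $\tilde u^j$ lie in the intervals $(d_j(\theta_{k+1}),d_j(\theta_k)]$ with $k\ge j$. In the $k$th interval, any position up to $d_j(\sigma_k)$ is witnessed by the entry of $I$ that attains $\sigma_k$. Since $d_j(s)=\lfloor2^{j-K}s\rfloor$,
\[
U_I(\tilde u)\le K+\sum_{k=1}^K\sum_{j\le k}\big(2^{j-K}(\theta_k-\sigma_k)+1\big)\le2K^2+2\sum_{k=1}^K2^{k-K}(\theta_k-\sigma_k).
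\]
If $\sigma_k<\theta_k$, then $\theta_k>\theta_{k+1}$, so $\theta_k=s_k^*$. Minimality of $s_k^*$ then gives
\[
2^{k-K}(\theta_k-\sigma_k)\le\eps\big(N_k(\sigma_k)-N_k(\theta_k)\big)=\eps\,|\{i:k_i\ge k,\ \sigma_k<s_i\le\theta_k\}|.
\]
The sets on the right avoid $I$, by the definition of $\sigma_k$. They are pairwise disjoint, because $\sigma_k\ge\theta_{k+1}$. Thus $U_I(\tilde u)\le2K^2+2\eps(m-|I|)$, which means that $\Lambda_S(\tilde u)\le2K^2$.

By \eqref{eq:gibbs}, the error is at most $(D+2K^2+4K\log(T+1))/\eps$. Rescaling $\eps$ finishes the proof.
\end{proof}

\subsection{Concentrated and approximate mechanisms for one scale}

\begin{lemma}\label{lem:single}
Let $\cX$ be the binary strings of length at most $n\le T$, and let $r\le1/2$. Suppose each $\ell\in\cY$ has an associated string $v$, with $|v|<n$, such that
\begin{equation}\label{eq:truncate}
\ell(u')\le\ell(u)+r\one[u'\preceq v]\qquad\text{whenever }u'\preceq u.
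\end{equation}
Then, up to size $T^2$, the problem has concentrated cost $O(r\sqrt n+\log T)$ and $\delta$-approximate cost $O(r\log(1/\delta)+\log T)$.
\end{lemma}

The path problem satisfies \eqref{eq:truncate} with $n=T$. The tree problem with $K=1$ satisfies it with $r=r_1/2$.

\begin{proof}
Let $S$ have $m\le T^2$ entries, with associated strings $v_i$, and let $N(w)=|\{i:w\preceq v_i\}|$. At most $mn$ strings have $N(w)>0$. Given $\tau>0$, call $u$ \emph{heavy} if $N(w)\ge\tau$ for every $w\prec u$. Let $\tilde u$ be the longest heavy prefix of a minimizer of $L_S$. Either $\tilde u$ is that minimizer or $N(\tilde u)<\tau$. By \eqref{eq:truncate},
\begin{equation}\label{eq:heavy}
L_S(\tilde u)\le\min L_S+r\tau.
\end{equation}

\textbf{Concentrated privacy.} Let $\sigma=\sqrt{2n}/\eps$ and $\tau=3\sigma$. For each $w$ with $|w|<n$, compute $\xi_w=N(w)/\sigma+Z_w$, where the $Z_w$ are independent standard Gaussians. Use the weights
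\[
\omega(u)=\min_{0\le j\le|u|}\ \prod_{w\prec u,\ |w|\ge j}e^{\xi_w-2}.
\]
The count vector has $\ell_2$-sensitivity at most $\sqrt{2n}$. Given $\xi$, the exponential mechanism is pure private at level $2\eps$. By (F3), the overall concentrated level is $\sqrt5\eps$.

For a string $u$, let $w_0$ be its shortest prefix with $N(w_0)=0$, or $w_0=u$ if there is none. Then $w_0$ is empty or is a child of a string with positive count, so it takes at most $2mn+1$ values. Choosing $j=|w_0|$ and using $\EE e^{Z_w-2}<1/2$ gives $\EE\omega(u)\le2^{-(|u|-|w_0|)}$. Hence $\EE\sum_u\omega(u)\le(2mn+1)(n+1)$.

For $w\prec\tilde u$ we have $\xi_w-2\ge1+Z_w$. So $-\log\omega(\tilde u)$ is at most the maximum of a random walk $Y_j$ that starts at zero and has $\mathcal N(-1,1)$ steps. Since $e^{2Y_j}$ is a martingale, this maximum exceeds $y$ with probability at most $e^{-2y}$, and its mean is at most $1/2$. By \eqref{eq:gibbs}, \eqref{eq:heavy} and Jensen's inequality, the error is $O((r\sqrt n+\log T)/\eps)$.

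\textbf{Approximate privacy.} As in the choosing mechanism of~\cite{bnsv}, we give no weight to outputs that the data do not support. Let $\eps\le1$ and $\tau=(2/\eps)\log(4en/\delta)$. The empty string has weight $1$. For $u=wb$, let
\[
\omega(u)=\one[N(w)>0]\,\min\big(1,e^{\eps(N(w)-\tau)}\big).
\]
Then $\omega(\tilde u)=1$ and $\sum_u\omega(u)\le2mn+1$, so the error is at most $r\tau+\log(2mn+1)/\eps$.

Let primes denote the same objects for a neighboring dataset, and let $B=\{u:\omega(u)>0=\omega'(u)\}$. This set has at most $2n$ elements, each of weight at most $e^{1-\eps\tau}$. By \eqref{eq:heavy}, $Z\ge\exp(-\eps\min L_S-\eps\tau/2)$. Hence $P(B)\le2ne^{1-\eps\tau/2}=\delta/2$.

Outside $B$, the unnormalized probabilities for $S$ are at most $e^{2\eps}$ times those for $S'$. Exchanging the two datasets shows that $(1-\delta/2)Z'\le e^{2\eps}Z$. For every event $E$ we therefore have $(1-\delta/2)P(E\setminus B)\le e^{4\eps}P'(E)$, and so $P(E)\le e^{4\eps}P'(E)+\delta$. Rescaling $\eps$ finishes both cases.
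\end{proof}

\subsection{Lower bounds}\label{app:lower}

Below, $c>0$ is a small absolute constant, and $c_0$ is then chosen large. All costs hold up to size $T^2$.

\textbf{Pure privacy.} Let $D=\lfloor C/12\rfloor$ and $K=\lfloor\log_4(T/D)\rfloor\ge1$. The problem of Lemma~\ref{lem:pure} has cost at most $C/2+O(\log^2T)\le C$. Since $D4^K\le T$, Lemma~\ref{lem:treeregret} gives $R_T\ge K\sqrt{DT}/13=\Omega(\sqrt{CT}\log(2T/C))$.

For the symmetric case, take $\cX=\{0,1\}^D$ with the losses $\one[u_i\ne b]$. The exponential mechanism has cost $2D\log2\le C$. Spending $\lfloor T/D\rfloor$ rounds on each coordinate, with uniformly random $b$, forces regret $\Omega(\sqrt{DT})$.

\textbf{Approximate privacy.} The two problems above also have approximate cost $C$. So does the path problem with $r=\min\{1/2,cC/\log(1/\delta)\}$, by Lemma~\ref{lem:single}. By \eqref{eq:path}, its regret is $\Omega(\min\{T,CT/\log(1/\delta)\})$. The larger of two lower bounds is at least half their sum.

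\textbf{Concentrated privacy.} Take the tree problem with $K=1$, $r_1=\min\{1,c(C^2/T)^{1/3}\}$ and $n=\lfloor r_1T\rfloor\ge1$. Then $r_1\sqrt n\le c^{3/2}C$, so Lemma~\ref{lem:single} gives cost at most $C$. Lemma~\ref{lem:treeregret} gives $R_T=\Omega(r_1T)=\Omega(\min\{T,(CT)^{2/3}\})$. For the symmetric case, take the path problem with $r=\min\{1/2,cC/\sqrt T\}$ and use \eqref{eq:path}. This completes the proof of Theorem~\ref{thm:rates}.\qed

\section{Proofs for Section~\ref{sec:first}}\label{app:first}

\subsection{Proof of Theorem~\ref{thm:nofirst}}

Parts 2 and 3 follow from \eqref{eq:path} and the path problems of Appendix~\ref{app:lower}. For Part 1, use the tree problem with pure cost $C$ from that section. The adversary starts at clock zero and uses all-zero strings at levels $k<K$. In state $v$, it plays $\ell_v$ with probability $1-2^{-K}$. Otherwise it plays $\ell_{v,K,b}$ for a uniform bit $b$, appends $1-b$ to $v^K$, and advances the clock. Once the clock reaches $n$, it plays zero losses.

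Any extension of the final strings to full length has zero loss. While the clock is below $n$, the learner loses at least $2^{-K}/4$ per round in expectation. Its expected loss is thus at least a quarter of the expected number of penalties. That number is distributed as $\min(n,\mathrm{Bin}(T,2^{-K}))$. The binomial has mean at least the integer $n$, so it is at least $n$ with probability at least $1/2$. The regret is at least $n/8=D2^K/8\ge\sqrt{DT}/16$.\qed

\subsection{A forecasting game}

A \emph{score} $f$ is a rule that assigns a real number $f_t$ to each sequence $(\ell_1,\dots,\ell_t)\in\cY^t$. In each of $T$ rounds, an adversary reveals $\ell_t$, a deterministic forecaster outputs $y_t\in\mathbb R$, and the adversary reveals $c_t\in[-1,1]$. A class $\cF$ of nonnegative scores has \emph{width at most $W$} if some forecaster guarantees
\begin{equation}\label{eq:width}
\sum_{t=1}^T\big(c_t(y_t-f_t)-c_t^2f_t\big)\le W\qquad\text{for all }f\in\cF.
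\end{equation}
The first lemma turns width into regret by offset symmetrization, as in~\cite{rs}.

\begin{lemma}\label{lem:widthregret}
Suppose the class of scores $f_t=\ell_t(x)$, $x\in\cX$, has width at most $W$. For each $\lambda\in(0,1/2]$, some learner has $\EE[\Regret_T]\le4\lambda L_T^*+4W/\lambda$ on every sequence.
\end{lemma}

\begin{proof}
It suffices to guarantee $(1-\lambda)\sum_t\ell_t(p_t)-(1+\lambda)L_T^*\le2W/\lambda$. The learner's strategies are maps from histories to $\Delta(\cX)$, and they form a compact convex set in the product topology. By the minimax theorem, we may assume that the sequence has a known, finitely supported law.

Generate the sequence as follows. In round $t$, draw $a_t$ and $b_t$ independently from the conditional law of the next loss, and draw a uniform sign $\sigma_t$. Let $(\ell_t,\ell_t')$ be $(b_t,a_t)$ if $\sigma_t=1$, and $(a_t,b_t)$ otherwise. The learner plays an action of least conditional expected loss. Given all of $\ell_1,\dots,\ell_T$, the law of $\ell_t'$ is still the conditional law used in round $t$. So the learner's expected loss in round $t$ is at most $\EE\,\ell_t'(x^*)$, where $x^*$ minimizes $L_T$. The expected payoff is therefore at most
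\[
\EE\max_x\sum_t\big((1-\lambda)\ell_t'(x)-(1+\lambda)\ell_t(x)\big)
\le\EE\max_x\sum_t(\sigma_t-\lambda)a_t(x)+\EE\max_x\sum_t(-\sigma_t-\lambda)b_t(x).
\]
Run the forecaster on $a_1,\dots,a_T$ with $c_t=-\lambda\sigma_t$. By \eqref{eq:width}, the first maximum on the right is at most $W/\lambda+\sum_t\sigma_ty_t$. This has mean $W/\lambda$, since $y_t$ is chosen before $\sigma_t$. The second maximum is treated in the same way.
\end{proof}

We also need the Prod algorithm of~\cite{cms}. Suppose finitely many experts output values $e_t\in[-\rho,\rho]$ before $c_t$ is revealed, and let $\mu$ be a prior on the experts. Let $y_t$ be the mean of $e_t$ under weights proportional to $\mu\prod_{s<t}(1-c_se_s/(2\rho))$. Then, for every distribution $q$ on the experts,
\begin{equation}\label{eq:prod}
\sum_tc_t(y_t-\EE_qe_t)\le2\rho\,\KL(q\|\mu)+\frac12\sum_tc_t^2\,\EE_q|e_t|.
\end{equation}
Indeed, the logarithm of the final total weight is at most $-\sum_tc_ty_t/(2\rho)$. It is also at least $\EE_q\sum_t\log(1-c_te_t/(2\rho))-\KL(q\|\mu)$, and $\log(1+z)\ge z-z^2$ for $|z|\le1/2$.

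\subsection{Adding one scale}

\begin{lemma}\label{lem:step}
There is a number $A=O(\log^2T)$ with the following property. Let $\cF$ be a class of $[0,1]$-valued scores of width at most $W$, and let $r\in[1/T,1]$. For each $x\in\cX$, let $\phi(x)$ be a $[0,1]$-valued score that is everywhere within $2r$ of some $f^x\in\cF$. Write $\phi(q)=\EE_{x\sim q}\phi(x)$. Then, for any $\mu$ and $H$, the class $\{\phi(q):\KL(q\|\mu)\le H\}$ has width at most $A(W+rH)$.
\end{lemma}

\begin{proof}
Call the forecaster for $\cF$ the base forecaster.

\textbf{Step 1: gates.} Fix $\beta>0$ and $f\in\cF$. Simulate the base forecaster on the losses. In round $t$, guess $1$ if $y_t\ge3\beta/2$ and $0$ otherwise. The round is a \emph{mistake} if the guess is $1$ and $f_t\le\beta$, or if the guess is $0$ and $f_t\ge2\beta$. Feed the simulation the coefficient $1/8$ in the first case, $-1/8$ in the second, and $0$ otherwise.

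A mistake of the first kind contributes at least $\beta/16-\beta/64$ to \eqref{eq:width}. One of the second kind contributes at least $f_t/32-f_t/64$. Both are at least $\beta/32$, so there are at most $32W/\beta$ mistakes.

Let the \emph{gate} $G_t$ be the guess, flipped on mistakes. Then $G$ is a score, with $G_t=0$ when $f_t\le\beta$ and $G_t=1$ when $f_t\ge2\beta$. As in~\cite{bps}, an expert that is told the set of mistake rounds can compute the gate online without knowing $f$. There are at most $(T+1)^{32W/\beta}$ possible sets.

\textbf{Step 2: bands.} Let $\beta_j=2^{j+2}r$ for $j=0,\dots,J$, where $J\le\log_2T$ is the first index with $\beta_J\ge1$. Let $G^j$ be the gate of $f$ at $\beta_j$. Then $G^J=0$ and $G^{j+1}\le G^j$. So the indicators $\chi^j=G^j(1-G^{j+1})$, $j<J$, sum to $G^0$. Moreover, $\chi_t^j=1$ implies $\beta_j<f_t<4\beta_j$.

Fix $j<J$. We create one expert for each pair of possible mistake sets at $\beta_j$ and $\beta_{j+1}$. There are at most $(T+1)^{48W/\beta_j}$ pairs. Each expert computes the corresponding indicator and runs its own fresh copy of the base forecaster.
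\begin{itemize}
\item If the indicator is $0$, the expert outputs $0$ and feeds $0$ to the copy.
\item If the indicator is $1$, it outputs the copy's forecast clipped to $[0,4\beta_j]$. It feeds $0$ if the forecast was above $4\beta_j$ and $c_t<0$, or below $0$ and $c_t>0$. Otherwise it feeds $c_t$.
\end{itemize}
Consider the expert whose pair is correct for $f$, and let $e_t$ be its output. In the two exceptional cases, $c_t(e_t-f_t)\le0$. In the other rounds with $\chi_t^j=1$, clipping does not increase $c_t$ times the forecast. Applying \eqref{eq:width} to the copy gives
\[
\sum_tc_t(e_t-\chi_t^jf_t)\le W+\sum_tc_t^2\chi_t^jf_t.
\]
Also $|e_t|\le4\chi_t^jf_t$. Aggregate the experts by \eqref{eq:prod}, with the uniform prior and $\rho=4\beta_j$. The resulting forecasts $y_t^j$ satisfy
\[
\sum_tc_t(y_t^j-\chi_t^jf_t)\le385W\log(T+1)+3\sum_tc_t^2\chi_t^jf_t.
\]
Their sum $y_t'=\sum_{j<J}y_t^j$ thus satisfies, for every $f\in\cF$ and its gate $G^0$,
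\begin{equation}\label{eq:gated}
\sum_tc_t(y_t'-G_t^0f_t)\le385JW\log(T+1)+3\sum_tc_t^2G_t^0f_t.
\end{equation}

\textbf{Step 3: the residual.} For $x\in\cX$, let $g(x)$ be the product of $f^x$ and its gate $G^0$. Let $h(x)=\phi(x)-g(x)$. Both are scores. When the gate is $0$, we have $f^x_t<8r$ and $h_t(x)=\phi_t(x)\le10r$. When it is $1$, we have $f_t^x>4r$, so $|h_t(x)|\le2r\le\phi_t(x)$ and $g_t(x)\le2\phi_t(x)$. In both cases,
\[
|h_t(x)|\le10r\quad\text{and}\quad g_t(x)+|h_t(x)|\le3\phi_t(x).
\]
Let $y_t''$ aggregate the experts $h(x)$ by \eqref{eq:prod}, with prior $\mu$ and $\rho=10r$. Average \eqref{eq:gated} for $f=f^x$ over $x\sim q$, and add \eqref{eq:prod}. Whenever $\KL(q\|\mu)\le H$, we obtain
\[
\sum_tc_t\big(y_t'+y_t''-\phi_t(q)\big)\le385JW\log(T+1)+20rH+9\sum_tc_t^2\phi_t(q).
\]
Running this forecaster on the coefficients $c_t/9$ shows that the width is at most $9(385JW\log(T+1)+20rH)$.
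\end{proof}

\subsection{Proof of Theorem~\ref{thm:first}}

If $3C\ge T$, the claim is trivial with $W=C$. Otherwise put
\[
K=\Big\lceil\sqrt{\log T/\log\log T}\Big\rceil,\qquad\kappa=(T/(3C))^{1/K},\qquad r_k=\kappa^{-k}\quad(k=0,\dots,K).
\]
Then $r_K=3C/T\ge3\sqrt{C/T^2}$. By Lemma~\ref{lem:cost}, there are $(r_k,3C/r_k)$-covers $(\mu_k,Q_k)$. Define the scores $\phi_t^k(x)=(\ell_t(x)-r_k)_+$ and the classes $\cF_k=\{\phi^k(Q_k(x)):x\in\cX\}$. The covers are two-sided by symmetry, so
\begin{equation}\label{eq:approx}
-2r_k\le\phi_t^k(Q_k(x))-\ell_t(x)\le r_k.
\end{equation}

The class $\cF_0=\{0\}$ has width $W_0=0$. For $k\ge1$ we have $0\le\ell_t(x)-\phi_t^k(x)\le r_{k-1}$. Together with \eqref{eq:approx}, this shows that $\phi^k(x)$ is within $2r_{k-1}$ of $\phi^{k-1}(Q_{k-1}(x))\in\cF_{k-1}$. By Lemma~\ref{lem:step}, the class $\cF_k$ has width at most $W_k=A(W_{k-1}+3\kappa C)$. We may assume $A\ge2$, and then $W_K\le6A^K\kappa C$.

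By \eqref{eq:approx}, replacing $\phi_t^K(Q_K(x))$ by $\ell_t(x)$ changes each term of \eqref{eq:width} by at most $4r_K$. The scores $\ell_t(x)$ therefore have width at most
\[
W=6A^K\kappa C+12C=C\exp\Big(O\big(K\log\log T+\tfrac{\log T}{K}\big)\Big)=C\exp\big(O(\sqrt{\log T\log\log T})\big).
\]
Lemma~\ref{lem:widthregret} completes the proof.\qed

\end{document}
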